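# OPTIMAL SHAPE AND NON-HOMOGENEITY OF THIN-WALLED AND SOLID COLUMNS MADE FROM A GIVEN STOCK OF MATERIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The strongest Euler–Bernoulli column that can be made from a given stock of materials is determined in two classes. The shape of every cross section is free, and so is the position of every material, both across and along the column. One end is elastically clamped, and the prescribed compressive load has an arbitrary distribution.

The first class consists of closed thin-walled columns of finitely many materials, with a fixed plane of least stiffness and a bound on the wall slenderness in every direction. Every non-homogeneous section of an optimal column is a convex curve with three lobes, never a circle. The second class consists of solid columns with convex sections, twisted or not. The optimal sections are equilateral triangles in which the materials form concentric rings, in the same proportions at every height.

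The first result rests on a sharp inequality for closed strings. Among all arrangements of a density lying between positive bounds, the second positive eigenvalue is least precisely for the arrangement in three equal, symmetric, equally spaced humps.

## 1. INTRODUCTION

Suppose that given volumes of several elastic materials are to be made into a column of given length. We ask what shape the column should have, and where each material should go, if the buckling load is to be as large as possible. We answer this for closed thin-walled columns with bounded wall slenderness and a fixed plane of least stiffness, and for all solid columns with convex sections. The optima are global, and the cases of equality are determined.

Mathematically, these are isoperimetric problems in which a plane figure and a density on it vary together. The thin-walled problem leads to the minimization of the second positive periodic eigenvalue of $u''+\nu Eu=0$ over all rearrangements of $E$.

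The closest earlier study is that of Adali [1], who optimized the area and Young's modulus of a non-uniformly compressed column simultaneously. There the form of the section is prescribed and the modulus is constant over it. The modulus also varies only along the axis in the beam problems of [2, 3], while [4] treats non-homogeneity in torsion. For homogeneous columns the optimal taper is known from [5–7]. The best homogeneous convex section is the equilateral triangle, by Keller [5] and Ting [8]; the underlying property of triangles goes back to Blaschke [9].

When the form of the section and its non-homogeneity are both free, a new effect appears. A homogeneous circular tube cannot be improved by changing its form, and a circular tube gains nothing from a non-uniform modulus with the same mean. The two changes together always give a gain, which can approach the factor $4\pi^2/27$.

For strings with fixed ends, extremal densities were found by Krein [10] under bounds and by Schwarz [11] among rearrangements. Such results are applied to closed strings by cutting at the two nodes of an eigenfunction, which is suited to minimizing the first positive eigenvalue. The minimum of the second occurs at a double eigenvalue, and two eigenfunctions must be treated at once. We have not found this minimum in the literature.

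Section 2 states the problems. Section 3 contains the string inequality and the optimal sections, and Section 4 the optimal columns. Section 5 gives numerical values and the resulting isoperimetric inequalities.

## 2. FORMULATION OF THE PROBLEM

The column is elastically clamped at $x=0$, with rotational compliance $\beta\ge0$, and free at $x=L$. It carries an end load $\lambda P$ and a distributed load $\lambda Q(x)$, where $P\ge0$ and the integrable function $Q\ge0$ do not depend on the design. We assume that
$$N(x)=P+\int_x^LQ>0\qquad(0\le x<L).$$

The materials are isotropic, with a common Poisson's ratio and with Young's moduli in a compact interval of $(0,\infty)$. A section of area $A$ has the bending stiffness matrix
$$B=\int E\,(y-\bar y)\otimes(y-\bar y)\,dA,\tag{2.1}$$
where $y\in\mathbb R^2$ and the $E$-weighted centroid $\bar y$ lies on the axis. We write $b$ for the least eigenvalue of $B$. In Euler–Bernoulli theory the critical load factor is
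$$\lambda=\inf_\psi\frac{\int_0^LB\psi'\cdot\psi'\,dx+\beta^{-1}|\psi(0)|^2}{\int_0^LN|\psi|^2\,dx},\tag{2.2}$$
taken over non-zero absolutely continuous slopes $\psi:[0,L]\to\mathbb R^2$. When $\beta=0$ we require $\psi(0)=0$ and omit all terms containing $\beta^{-1}$.

**Definition.** The *composition* of a section is the probability distribution $\mu$ of $E$ with respect to area. Its mean is $\bar E$, and $e_\mu$ is the non-decreasing function on $(0,1)$ with distribution $\mu$. A column whose sections have areas $A(x)>0$ and compositions $\mu_x$ is *made from the stock* $(V,\mu)$ if
$$\int_0^LA(x)\,\mu_x\,dx=V\mu.\tag{2.3}$$
The quantities $A$, $\mu_x$ and $B$ need only be measurable in $x$.

**Definition.** A *solid section* is a compact convex set with interior points, carrying a measurable modulus.

**Definition.** A *tubular section* is a closed curve carrying a wall thickness $t$ and a modulus $E$, both variable. We parametrize it by the fraction $s$ of wall area. It is then a function $\gamma\in H^1(\mathbb R/\mathbb Z;\mathbb R^2)$ with $\gamma'\ne0$ a.e., and $t=A/|\gamma'|$. With $\tau$ the unit tangent and $d\ell$ the arc element,
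$$B=A\int_0^1E\,(\gamma-\bar y)\otimes(\gamma-\bar y)\,ds,\qquad D=\oint\tau\otimes\tau\,\frac{d\ell}{t}=\frac1A\int_0^1\gamma'\otimes\gamma'\,ds.\tag{2.4}$$
The section has *slenderness at most* $\Lambda$ if $D\xi\cdot\xi\le\Lambda$ for every unit vector $\xi$.

Some such restriction is needed, since a wider and thinner tube is always stiffer. For a uniform circular tube of radius $R$ it reads $\pi R/t\le\Lambda$. For a rectangular box it limits the width-to-thickness ratios of flanges and webs, separately, to $\Lambda/2$. It extends these customary limits to arbitrary sections; local buckling itself is not modelled.

A column has a *fixed plane of least stiffness* if one unit vector $\xi$ satisfies $B(x)\xi=b(x)\xi$ for almost all $x$. This holds for untwisted columns whose sections are similar in form and material pattern, and whenever $B(x)$ is a multiple of the identity $I$.

**Problem I.** Maximize $\lambda$ among columns made from a given stock of finitely many materials, having tubular sections of slenderness at most $\Lambda$ and a fixed plane of least stiffness.

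**Problem II.** Maximize $\lambda$ among all columns with solid sections made from a given stock.

## 3. OPTIMAL CROSS SECTIONS

Both problems depend on a suitable choice of affine coordinates. We say that a non-constant continuous function on a closed curve *alternates six times* if it takes its maximum and its minimum alternately at six points in cyclic order.

The next theorem is an affine counterpart of Bonnesen's annulus [12], which has four alternating contacts. The use of the Borsuk–Ulam theorem to produce alternation is borrowed from approximation theory [13].

**Theorem 3.1.** *Every plane convex body $K$ can be moved by an area-preserving affine map so that the origin is an interior point and $|y|$ either is constant or alternates six times on $\partial K$.*

*Proof.* Let $S^4$ be the unit sphere in the five-dimensional space of polynomials $w(y)$ of degree at most two without constant term. Let $Z_w^+$ and $Z_w^-$ be the sets where the restriction of $w$ to $\partial K$ is greatest and least. Parametrize $\partial K$ by an angle $\phi$.

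Suppose that no $w\in S^4$ is constant or alternates six times on $\partial K$. For each $w$, two or four points $\phi_j$ then separate $Z_w^+$ from $Z_w^-$. One of the trigonometric polynomials $\pm\prod_j\sin\frac12(\phi-\phi_j)$ is positive on $Z_w^+$ and negative on $Z_w^-$. Dropping its constant term, we see that
$$C_w=\Big\{f\in\operatorname{span}(\cos\phi,\sin\phi,\cos2\phi,\sin2\phi):\ \min_{Z_w^+}f>\max_{Z_w^-}f\Big\}$$
is non-empty. It is convex and disjoint from $C_{-w}$.

The sets $Z_w^\pm$ are upper semicontinuous in $w$, so each $f\in C_w$ belongs to $C_{\tilde w}$ for all $\tilde w$ near $w$. A partition of unity therefore gives a continuous map $f:S^4\to\mathbb R^4$ with $f(w)\in C_w$. By the Borsuk–Ulam theorem, $f(w)=f(-w)$ for some $w$, a contradiction. Hence some $w\in S^4$ is constant or alternates six times on $\partial K$.

We claim that the quadratic part of this $w$ is definite. Otherwise we may change affine coordinates, change sign and add a constant so that $w$ is one of
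$$y_1,\qquad y_1^2,\qquad y_2-y_1^2,\qquad y_1y_2,$$
with $w_+=\max_{\partial K}w\ge0$ in the last case. Then $\{w>w_+\}$ consists of one or two unbounded open convex sets $U$, whose closures cover $\{w=w_+\}$. Each $U$ misses $\partial K$, and hence misses $K$. Thus $\overline U\cap K$ is a convex subset of $\partial K$, and $Z_w^+$ consists of at most two segments or points. This excludes both constancy and six alternations.

We may therefore take $w=|y|^2$ after an area-preserving affine map. If the origin were not interior to $K$, then $Z_w^-$ would be the single point of $K$ nearest to it, which is again excluded. ∎

We turn to the closed string
$$u''+\nu Eu=0,\qquad u(s+1)=u(s).\tag{3.1}$$
For a positive integrable weight its eigenvalues satisfy $0=\nu_0<\nu_1\le\nu_2<\nu_3\le\cdots$. Every real eigenfunction for $\nu_1$ or $\nu_2$ has exactly two zeros in a period, both simple [14].

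Given $\mu$, let $E^\#$ have period $1/3$, with $E^\#(s)=e_\mu(6|s|)$ for $0<|s|<1/6$. This is the arrangement of $\mu$ in three equal symmetric humps. Put
$$\nu(\mu)=\min\left\{\frac{\int_0^1|z'|^2ds}{\int_0^1E^\#|z|^2ds}:\ 0\ne z\in H^1(\mathbb R/\mathbb Z;\mathbb C),\ \ z(s+\tfrac13)=e^{2\pi i/3}z(s)\right\}.\tag{3.2}$$

**Theorem 3.2.** *If $E$ lies between positive constants and has distribution $\mu$, then*
$$\nu_2(E)\ \ge\ \nu(\mu)=\nu_1(E^\#)=\nu_2(E^\#).\tag{3.3}$$
*Equality holds if and only if $E$ is almost everywhere a translate of $E^\#$.*

*Proof.* (i) *The eigenfunctions trace a convex curve.* Let $u_1,u_2$ be eigenfunctions for $\nu_1,\nu_2$, orthonormal with weight $E$. We use Sturm's iteration argument to show that, if $v=a_1u_1+a_2u_2\not\equiv0$, then $v'$ has at most two zeros in a period.

Suppose it has three. Put $v_j=\nu_1^ja_1u_1+\nu_2^ja_2u_2$. Since $v''=-Ev_1$, the continuous function $v_1$ vanishes inside each of the three arcs between those zeros. By Rolle's theorem $v_1'$ has three zeros, and by induction every $v_j$ has three zeros. But suitable multiples of the $v_j$ converge in $C^1$ to an eigenfunction with exactly two zeros, both simple. This is impossible.

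Given $s_0$, choose $v\not\equiv0$ with $v'(s_0)=0$. Since $v$ has only two critical points, $s_0$ is its unique point of maximum or its unique point of minimum. Hence $(u_1,u_2)$ is one-to-one and takes its values on the boundary of its convex hull. It therefore traverses that boundary exactly once.

(ii) *Rearrangement.* Apply Theorem 3.1 to this curve and identify the plane with $\mathbb C$. We obtain a $C^1$ curve
$$z=c_0+c_1u_1+c_2u_2=re^{i\phi},\qquad c_1c_2\ne0,$$
which winds once about the origin, and for which $r$ is constant or alternates six times. Orthogonality and the Cauchy–Schwarz inequality give
$$\nu_2\int Er^2\ \ge\ \int|z'|^2\ \ge\ \int r'^2+\frac{4\pi^2}{\int r^{-2}}.\tag{3.4}$$

Let $r^\#$ be equimeasurable with $r$, even, of period $1/3$, and non-decreasing on $[0,1/6]$. The Hardy–Littlewood inequality gives $\int Er^2\le\int E^\#(r^\#)^2$.

We also need $\int r'^2\ge\int(r^{\#\prime})^2$. This is the rearrangement inequality with multiplicity [15], and we repeat its proof for use in the case of equality. Assume that $r$ is not constant, and put $F(h)=|\{r\le h\}|$. Since $r$ is Lipschitz, so is $r^\#$. Almost every $h$ in the range of $r$ is a regular value, and it is taken at least six times. For such $h$ we have $F'(h)=\sum_{r(s)=h}|r'(s)|^{-1}$, and $|r^{\#\prime}|=6/F'(h)$ where $r^\#=h$. By change of variable and the Cauchy–Schwarz inequality,
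$$\int r'^2ds=\int\sum_{r(s)=h}|r'(s)|\,dh\ \ge\ \int\frac{36}{F'(h)}\,dh=\int(r^{\#\prime})^2ds.\tag{3.5}$$

Now set
$$J=2\pi\Big/\int r^{-2},\qquad z^\#(s)=r^\#(s)\exp\Big(iJ\int_0^s(r^\#)^{-2}\Big).$$
This function is admissible in (3.2), and
$$\int|z^{\#\prime}|^2=\int(r^{\#\prime})^2+\frac{4\pi^2}{\int r^{-2}}\le\nu_2\int E^\#|z^\#|^2.$$
Thus $\nu(\mu)\le\nu_2(E)$.

(iii) *Attainment.* A minimizer in (3.2) solves (3.1) with weight $E^\#$. Its real and imaginary parts are independent, because its image is invariant under rotation through $2\pi/3$. So $\nu(\mu)$ is a double eigenvalue for $E^\#$. By (ii) it is at most $\nu_2(E^\#)$, and (3.3) follows.

(iv) *Equality.* Suppose that $\nu_2(E)=\nu(\mu)=\nu$ and that $E$ is not constant. All inequalities in (ii) are then equalities. In particular $c_0=0$, $\nu_1=\nu_2$, $r^2|\phi'|=J$, and $z^\#$ minimizes (3.2). Hence $z$ and $z^\#$ solve their respective string equations, so that
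$$\frac{r''}{r}=\frac{J^2}{r^4}-\nu E,\qquad\frac{r^{\#\prime\prime}}{r^\#}=\frac{J^2}{(r^\#)^4}-\nu E^\#.\tag{3.6}$$

On $(0,1/6)$ the last expression is non-increasing and not constant. By symmetry $r^{\#\prime}$ vanishes at both ends. So $r^{\#\prime\prime}$ changes sign once, from positive to negative, and
$$r^{\#\prime}>0\quad\text{on }(0,1/6).\tag{3.7}$$
It follows that $F$ is absolutely continuous, with a continuous positive derivative between the extreme values of $r$.

Equality in (3.5) now gives $|r'|=6/F'(r)$ almost everywhere. By continuity this holds throughout the open set where $r$ is strictly between its extreme values. On each component of that set, $r$ is therefore a translate of a complete rising or falling branch of $r^\#$, of length $1/6$. The set has full measure, so $r$ is a translate of $r^\#$. By (3.6), $E$ is the same translate of $E^\#$. ∎

We can now find the best tube.

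**Theorem 3.3.** *A tubular section of area $A$, composition $\mu$ and slenderness at most $\Lambda$ satisfies*
$$b\le\frac{\Lambda A^2}{\nu(\mu)}.\tag{3.8}$$
*Up to congruence, exactly one section gives equality. It is convex and has $B=bI$.*

*For a single material this section is a uniform circular tube. Otherwise it has the symmetry of an equilateral triangle and three lobes. From the middle of each side to the tip of the adjacent lobe, the distance from the axis and the wall thickness increase strictly, and the modulus does not decrease.*

*Proof.* For unit vectors $\xi$, the functions $v_\xi=\xi\cdot(\gamma-\bar y)$ are orthogonal to constants with weight $E$. At least one of them is also orthogonal to $u_1$. For that one,
$$b\le A\int Ev_\xi^2\le\frac A{\nu_2}\int v_\xi'^2=\frac{A^2}{\nu_2}D\xi\cdot\xi\le\frac{\Lambda A^2}{\nu(\mu)}.\tag{3.9}$$

If equality holds, Theorem 3.2 gives $E=E^\#$ after a shift of $s$, and $\nu_1=\nu_2$. Then (3.9) applies to every unit $\xi$, with equality throughout. So $B=bI$, and the components of $\gamma-\bar y$ form an orthogonal basis of the eigenspace, with prescribed equal norms. This determines $\gamma$ up to an isometry. Conversely, such a basis has $D=\Lambda I$ and gives equality. Convexity was shown in step (i) above.

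Step (ii), applied to $E=E^\#$, produces a minimizer $z^\#$ of (3.2). Its real and imaginary parts are orthogonal and have equal norms, since $\int E^\#(z^\#)^2=0$ by threefold symmetry. The optimal curve is thus a multiple of $z^\#$, and $z^\#(-s)=\overline{z^\#(s)}$. For non-constant $E^\#$, the monotonicity statements follow from (3.7), from $t=A/|\gamma'|$, and from
$$\big(|z^{\#\prime}|^2\big)'=-2\nu(\mu)E^\#r^\#r^{\#\prime}.$$
For constant $E$ the curve is a multiple of $e^{2\pi is}$. ∎

On any interval where $E^\#$ is constant, (3.1) shows that the optimal curve is an arc of an ellipse centred on the axis. The next result gives the limit of what non-homogeneity can achieve, and needs no slenderness bound.

**Theorem 3.4.** *Every tubular section of perimeter $\ell$ satisfies*
$$\sqrt{\det B}\le\frac{\ell^2A\bar E}{54}.\tag{3.10}$$
*For every composition,*
$$27\le\bar E\,\nu(\mu)\le4\pi^2,\tag{3.11}$$
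*with equality on the right only for a single material. The constants $54$ and $27$ are best possible when the ratio of the moduli is unrestricted.*

*Proof.* Consider (3.1) with a positive integrable weight of mean one. Let $\Delta(\nu)$ be the trace of the transfer matrix over a period. We use the following standard facts [14]. The function $\Delta$ is entire of order at most $1/2$, and $\Delta'(0)=-1$. The zeros of $2-\Delta$ are the $\nu_j$, with multiplicity. Finally, $\Delta(\nu)=-2$ for some $\nu\in(0,\nu_1)$. At that point Hadamard's factorization gives
$$4=\nu\prod_{j\ge1}\Big(1-\frac\nu{\nu_j}\Big)\le\nu\Big(1-\frac\nu{\sqrt{\nu_1\nu_2}}\Big)^2\le\frac4{27}\sqrt{\nu_1\nu_2}.$$
Thus $\sqrt{\nu_1\nu_2}\ge27$, and the weight $E^\#/\bar E$ gives the left side of (3.11). The right side follows by taking $z=e^{2\pi is}$ in (3.2). This function solves the Euler equation only if $E^\#$ is constant.

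For (3.10), parametrize the section proportionally to arc length, and take the weight proportional to $Et$. The matrix $H=\int_0^1\gamma'\otimes\gamma'$ then has trace $\ell^2$. If $B$ is non-singular, the min–max principle on the span of the $v_\xi$ gives $\det H\ge\nu_1\nu_2\det\big(B/(A\bar E)\big)$. Since $\sqrt{\det H}\le\ell^2/2$, (3.10) follows.

Both constants are approached by an equilateral triangle of uniform thickness, as its axial stiffness concentrates equally at the three vertices. ∎

We now treat solid sections. Let $T$ be an equilateral triangle of unit area centred at the origin. For $0<s<1$, let $\varrho(s)$ be the radius of the concentric disc that covers an area $s$ of $T$. Denote by $T_\mu$ this triangle with modulus $e_\mu(s)$ on the circle $|y|=\varrho(s)$. Its stiffness matrix is $\kappa(\mu)I$, where
$$\kappa(\mu)=\frac12\int_0^1e_\mu\varrho^2ds=\int_0^\infty g\big(\mu\{E>e\}\big)\,de,\qquad g(\theta)=\frac12\int_{1-\theta}^1\varrho^2ds.\tag{3.12}$$
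The function $g$ is strictly concave, because $\varrho$ is strictly increasing.

**Theorem 3.5.** *A solid section of area $A$ and composition $\mu$ satisfies*
$$\sqrt{\det B}\le A^2\kappa(\mu),\tag{3.13}$$
*with equality precisely for the affine images of $T_\mu$.*

*Proof.* The ratio $\sqrt{\det B}/A^2$ is affine invariant. We may thus assume that the section $K$ has unit area and is placed as in Theorem 3.1. Write its boundary as $|y|=R(\phi)$, with extreme values $r_0\le r_1$. Let $\alpha(r)$ be the measure of $\{\phi:R(\phi)>r\}$. The corresponding function $\alpha_c$ for an equilateral triangle of inradius $c$ equals $2\pi$ below $c$, vanishes above $2c$, and equals $2\pi-6\arccos(c/r)$ in between.

Let $0<c\le r_0$. Every supporting line of $K$ is at distance at least $c$ from the origin, so $R^2/\sqrt{R^2+R'^2}\ge c$ a.e. This says that $\arccos(c/R(\phi))$ has Lipschitz constant at most one. Applying this on each of the six arcs between alternation points, we find that
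$$\alpha(r)+6\arccos(c/r)\quad\text{is non-increasing on }[r_0,r_1].\tag{3.14}$$
This is trivially true also when $r_0=r_1$.

The choice $c=r_0$ gives $\alpha\le\alpha_{r_0}$. Since $\int\alpha(r)\,r\,dr=1$, it follows that $r_0\ge c_0$, the inradius of $T$.

We may therefore take $c=c_0$ in (3.14). If $\alpha(r)<\alpha_{c_0}(r)$ at some $r$, then $r\ge r_0$, and the strict inequality persists on $[r,2c_0)$. By monotonicity, $\alpha$ then vanishes from $2c_0$ on. As $K$ and $T$ have equal areas, only two cases are possible:

(a) $\alpha=\alpha_{c_0}$ almost everywhere;

(b) $\alpha-\alpha_{c_0}$ is non-negative below some radius less than $2c_0$, negative from there to $2c_0$, and zero afterwards.

Define $\varrho_K$ for $K$ as $\varrho$ was defined for $T$. Integration against $r\,dr$ gives $\varrho_K\le\varrho$, with strict inequality near $s=1$ in case (b). By the Hardy–Littlewood inequality,
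$$\sqrt{\det B}\le\tfrac12\operatorname{tr}B\le\tfrac12\int_KE|y|^2dy\le\tfrac12\int_0^1e_\mu\varrho_K^2\,ds\le\kappa(\mu).$$

Equality requires case (a), so $r_0=c_0$ and $r_1=2c_0$. Each of the six arcs then subtends at least $\arccos\frac12=\pi/3$, and hence exactly $\pi/3$. The three outer alternation points span a copy of $T$ inside $K$, and this copy equals $K$ by area. Equality in the Hardy–Littlewood step forces $E$ to be a non-decreasing function of $|y|$, so the section is $T_\mu$. The converse follows from affine invariance. ∎

## 4. OPTIMAL COLUMNS

It remains to distribute the stiffness along the axis. For $W>0$ put
$$\lambda_*(W)=\inf_M\frac{\int_0^LM'^2/N\,dx}{\beta M(0)^2+W^{-2}\big(\int_0^L|M|^{2/3}dx\big)^3},\tag{4.1}$$
over non-zero absolutely continuous $M$ with $M(L)=0$. For scalar stiffness, the next theorem is the known solution for homogeneous similar sections [1, 5–7]. We include a proof, by the Hölder argument of [6], because we need matrices and the case of equality.

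**Theorem 4.1.** *The infimum (4.1) is attained by a function $M$ positive on $[0,L)$. Put $a_W=M^{2/3}/\int M^{2/3}$. If*
$$\int_0^L(\det B)^{1/4}dx\le W,$$
*then $\lambda\le\lambda_*(W)$, with equality if and only if $B=W^2a_W^2I$ almost everywhere.*

*Proof.* Since $N$ is bounded, the space with squared norm $\int M'^2/N$ embeds compactly in $C[0,L]$. So a minimizer exists. Replacing it by $\int_x^L|M'|$, we may take it non-negative and non-increasing.

If $M$ vanished on an interval, a bump of height $\eta$ there would add $O(\eta^2)$ to the numerator and a positive multiple of $\eta^{2/3}$ to the denominator. Hence $M>0$ on $[0,L)$. With $b_*=W^2a_W^2$ and $\psi_*=-M'/(\lambda_*N)$, the Euler equation reads
$$\psi_*'=M/b_*,\qquad\psi_*(0)=\beta M(0),\qquad M(x)=\lambda_*\int_x^LN\psi_*.$$

For any admissible $\psi$, the Cauchy–Schwarz inequality gives
$$|\psi(x)|^2\le\psi_*(x)\left[\frac{|\psi(0)|^2}{\beta M(0)}+\int_0^x\frac{b_*|\psi'|^2}M\right].$$
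Multiplying by $\lambda_*N$ and integrating, we obtain $\lambda\ge\lambda_*$ when $B=b_*I$.

For general $B$, take a unit vector $\xi$ and $\eta>0$. Put $C=(B+\eta I)^{-1}$ and
$$\psi(x)=\beta M(0)\xi+\int_0^xMC\xi,\qquad U=\beta M(0)^2+\int_0^LM^2C\xi\cdot\xi.$$
The numerator of (2.2) is at most $U$. Integration by parts gives $U=-\int M'\psi\cdot\xi$, so $U^2\le\int M'^2/N\cdot\int N|\psi|^2$. Therefore $\lambda U\le\int M'^2/N$.

We may assume $\lambda>0$. Averaging over two orthogonal directions and letting $\eta\to0$, we get
$$\lambda\Big[\beta M(0)^2+\tfrac12\int M^2\operatorname{tr}B^{-1}\Big]\le\int M'^2/N.$$
By the inequality of the means and Hölder's inequality,
$$\tfrac12\int M^2\operatorname{tr}B^{-1}\ge\int M^2(\det B)^{-1/2}\ge W^{-2}\Big(\int M^{2/3}\Big)^3.$$
Hence $\lambda\le\lambda_*$. Equality forces $B$ to be a multiple of $I$, and $(\det B)^{1/4}$ to be proportional to $M^{2/3}$ with integral $W$. ∎

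The compositions of $m$ given materials form a simplex. The function $k(\mu)=\nu(\mu)^{-1/2}$ is continuous on it, because $E^\#$ varies continuously in $L^1$. Let $\hat k$ be its least concave majorant.

**Theorem 4.2.** *The maximum in Problem I is $\lambda_*(W)$, where $W=V\sqrt\Lambda\,\hat k(\mu)$. Almost every section of an optimal column is the extremal section of Theorem 3.3 for its own area and composition. Some optimal column consists of at most $m$ segments, each with similar sections.*

*Proof.* Restricting (2.2) to the plane of least stiffness shows that $\lambda$ is at most the load factor for the stiffness $b(x)I$. By Theorem 3.3, (2.3) and Jensen's inequality,
$$\int\sqrt b\,dx\le\sqrt\Lambda\int A\,k(\mu_x)\,dx\le V\sqrt\Lambda\,\hat k(\mu).\tag{4.2}$$
Theorem 4.1 gives the upper bound. It also shows that a column attaining the bound has equality throughout (4.2), which is the assertion about the sections.

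By Carathéodory's theorem there is a convex combination $\mu=\sum w_j\mu_j$ of at most $m$ terms with $\hat k(\mu)=\sum w_jk(\mu_j)$. Divide $[0,L]$ into intervals over which $a_W$ has the integrals $w_jk(\mu_j)/\hat k(\mu)$. On the $j$th interval use the extremal section of composition $\mu_j$ and area $Va_W\hat k(\mu)/k(\mu_j)$. This segment has volume $Vw_j$, so (2.3) holds. Also $B=W^2a_W^2I$, so the bound is attained. ∎

For two materials the majorant can be found explicitly. Let $E_1<E_2$, let $\theta$ be the fraction of the stiffer material, and put
$$\varepsilon=\left(\frac{\sqrt{E_2}-\sqrt{E_1}}{\sqrt{E_2}+\sqrt{E_1}}\right)^2,\qquad p(q)=\arccos\Big(\varepsilon\cos q-\frac{1-\varepsilon}2\Big),\qquad|q|\le\frac{2\pi}3.$$

**Theorem 4.3.** *For two materials, the graph of $k$ is given parametrically by*
$$\frac{1-\theta}k=\frac{3\,(p(q)-q)}{2\sqrt{E_1}},\qquad\frac\theta k=\frac{3\,(p(q)+q)}{2\sqrt{E_2}}.\tag{4.3}$$
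*The equation*
$$p(q)+p'(q)\big(\tfrac{2\pi}3-q\big)=\tfrac{2\pi}3\tag{4.4}$$
*has exactly one root $q_0$ in $(0,2\pi/3)$. Let $0<\theta_-<\theta_+<1$ correspond to $q=-q_0$ and $q=q_0$. Apart from a null set of sections, an optimal column in Problem I is composed as follows.*

*(1) If $\theta_-\le\theta\le\theta_+$, all sections are three-lobed, with fraction $\theta$.*

*(2) If $0<\theta<\theta_-$, some sections are circles of the soft material and the rest are three-lobed, with fraction $\theta_-$.*

*(3) If $\theta_+<\theta<1$, some sections are circles of the stiff material and the rest are three-lobed, with fraction $\theta_+$.*

*Proof.* Put $\omega_1=\sqrt{\nu E_1}\,(1-\theta)/3$ and $\omega_2=\sqrt{\nu E_2}\,\theta/3$. The transfer matrix of $E^\#$ over a length $1/3$ has the eigenvalue $e^{2\pi i/3}$ exactly when
$$\cos\omega_1\cos\omega_2-\frac{E_1+E_2}{2\sqrt{E_1E_2}}\sin\omega_1\sin\omega_2=-\frac12.$$
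The number $\nu(\mu)$ is the least positive root. With $p=\omega_1+\omega_2$ and $q=\omega_2-\omega_1$, the equation becomes
$$\cos p-\varepsilon\cos q+\tfrac12(1-\varepsilon)=0.$$

Fixing $\theta$ fixes a ray in the sector $|q|\le p$. Along it the left side is positive at $p=0$ and non-positive at $p=2\pi/3$. So the first root lies on the graph of $p(q)$. Moreover $p(\pm2\pi/3)=2\pi/3$, $p'=\varepsilon\sin q/\sin p$, and
$$\sin^2p-\varepsilon^2\sin^2q=\tfrac14(1-\varepsilon)(3+5\varepsilon+4\varepsilon\cos q)>0.$$
Hence $|p'|<1$, and each ray meets the graph exactly once. This proves (4.3).

In the plane of the two areas $(A(1-\theta),A\theta)$, the set $\{Ak\ge1\}$ is a linear image of the part of the sector above this graph. Its convex hull is $\{A\hat k\ge1\}$. Passing from $k$ to $\hat k$ therefore amounts to replacing $p$ by its greatest convex minorant.

A second differentiation gives
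$$p''\sin^3p=\tfrac14\varepsilon(1-\varepsilon)\big[2\varepsilon\cos^2q+(3+5\varepsilon)\cos q+2\varepsilon\big].$$
As $q$ runs from $0$ to $2\pi/3$, the bracket decreases strictly from a positive value to $-3/2$. So the even function $p$ is strictly convex on a central interval and strictly concave outside it.

The left side of (4.4) has derivative $p''(q)(2\pi/3-q)$. It starts below $2\pi/3$, rises, and then falls to $2\pi/3$. Thus $q_0$ is unique and lies in the convex part. The minorant equals $p$ on $[-q_0,q_0]$. Outside this interval it consists of two tangent segments, which touch the graph only at their ends. Statements (1)–(3) are now the conditions for equality in Jensen's inequality in (4.2). ∎

The solid column has no such thresholds.

**Theorem 4.4.** *The maximum in Problem II is $\lambda_*(W)$, where $W=V\sqrt{\kappa(\mu)}$. A column is optimal if and only if almost every section is similar to $T_\mu$ and has area $Va_W(x)$.*

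*Proof.* Theorem 3.5, the Cauchy–Schwarz inequality, and Jensen's inequality for $g$ in (3.12) give
$$\int(\det B)^{1/4}dx\le\int A\sqrt{\kappa(\mu_x)}\,dx\le\Big(V\int A\,\kappa(\mu_x)\,dx\Big)^{1/2}\le V\sqrt{\kappa(\mu)}.$$
By Theorem 4.1, $\lambda\le\lambda_*(W)$, and the stated column attains this value.

For any optimal column, $B=W^2a_W^2I$ and all three inequalities are equalities. Strict concavity of $g$ gives $\mu_x\{E>e\}=\mu\{E>e\}$ for almost all $(x,e)$, so $\mu_x=\mu$ a.e. By Theorem 3.5 the sections are affine images of $T_\mu$. The affine maps are similarities because $B$ is a multiple of $I$, and the value of $B$ fixes the area. ∎

## 5. NUMERICAL RESULTS AND DISCUSSION

Let $\beta=0$. Then $\lambda_*(W)=W^2\lambda_*(1)$, so ratios of optimal loads do not depend on $P$ or $Q$. We compare each optimum with the best homogeneous column of the same class, volume and mean modulus. The gains are
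$$G_{\rm I}=4\pi^2\hat k(\mu)^2/\bar E,\qquad G_{\rm II}=6\sqrt3\,\kappa(\mu)/\bar E.$$

For two materials, $\kappa=E_1/(6\sqrt3)+(E_2-E_1)g(\theta)$. If $\theta\ge1-\pi/(3\sqrt3)\approx0.395$, the soft material forms a circular core and
$$g(\theta)=\frac1{6\sqrt3}-\frac{(1-\theta)^2}{4\pi}.$$
For smaller $\theta$ the stiff material occupies three separate corners. With a parameter $0\le\chi\le\pi/3$, integration in polar coordinates gives
$$1-\theta=\frac{3\tan\chi+(\pi-3\chi)\sec^2\chi}{3\sqrt3},\qquad g=\frac1{6\sqrt3}-\frac{3\tan\chi+\tan^3\chi+(\pi-3\chi)\sec^4\chi}{108}.$$

Table 1 uses $\theta=\sqrt{E_1}/(\sqrt{E_1}+\sqrt{E_2})$. This corresponds to $q=0$, and thus to case (1) of Theorem 4.3. The last row compares the optimal solid column with the one having circular sections, with the stiff material in an outer ring.

**Table 1. Gains for two materials**

| $E_2/E_1$ | 1 | 4 | 9 | 25 | 81 | $\to\infty$ |
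|---|---|---|---|---|---|---|
| $\theta$ | 1/2 | 1/3 | 1/4 | 1/6 | 1/10 | $\to0$ |
| $G_{\rm I}$ | 1 | 1.07 | 1.14 | 1.24 | 1.32 | 1.46 |
| $G_{\rm II}$ | 1 | 1.45 | 1.74 | 2.11 | 2.52 | 4 |
| Triangle/circle | 1.21 | 1.31 | 1.40 | 1.53 | 1.69 | 2.42 |

We draw four conclusions.

(1) In tubes the gain comes entirely from the interaction of shape and non-homogeneity. The Cauchy–Schwarz inequality gives
$$\ell^2\le A\operatorname{tr}D\le2\Lambda A.\tag{5.1}$$
A circular section of radius $R$, whatever its thickness and modulus, therefore has $b\le\frac12A\bar ER^2\le\Lambda A^2\bar E/(4\pi^2)$. This is just the homogeneous optimum. By (3.11), the three-lobed section exceeds it for every non-homogeneous composition.

(2) In solid columns the two design variables reinforce each other. The classical advantage of the triangle over the circle is 21 per cent. In Table 1 it reaches 40 per cent at a modulus ratio of 9.

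(3) The optimal solid column has the same composition at every height. This contrasts with the unconstrained solution in [1], where the modulus is proportional to the area. The constraint there is on $\int E\,dx$, which is independent of the area, whereas (2.3) counts the material actually used. In tubes, however, a sufficiently scarce material should be confined to part of the length. For $E_2/E_1=9$ the thresholds are $\theta_-\approx0.04$ and $\theta_+\approx0.72$.

(4) The two-material solutions remain optimal if one prescribes only the bounds $E_1\le E\le E_2$ and the volume mean of $E$. Replace $e_\mu$ by the non-decreasing step function with values $E_1,E_2$ and the same mean. This does not decrease $\int e_\mu f$ for any non-decreasing $f$. Taking $f(s)=\varrho(s)^2$ and $f(s)=r^\#(s/6)^2$ shows that neither $\kappa$ nor $k$ decreases in any section.

Finally, the results give isoperimetric inequalities that involve only the volume and the mean modulus of the column. Since $\varrho^2\le4/(3\sqrt3)$, every column with solid convex sections satisfies, for any $\beta\ge0$,
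$$\lambda\le\lambda_*\Big(V\sqrt{2\bar E/(3\sqrt3)}\Big).\tag{5.2}$$
By (3.10), (5.1), the Cauchy–Schwarz inequality and Theorem 4.1, every tubular column of slenderness at most $\Lambda$ satisfies
$$\lambda\le\lambda_*\Big(V\sqrt{\Lambda\bar E/27}\Big).\tag{5.3}$$
Both bounds are approached when a vanishing fraction of very stiff material is placed along three edges. For a rigid clamp and an end load alone, $P\lambda_*(W)=\pi^2W^2/(3L^4)$ [6].

Inequality (5.3) needs no fixed plane of least stiffness, and it remains true under the weaker restriction $\oint d\ell/t\le2\Lambda$. We have not determined whether the bound of Theorem 4.2, for a prescribed stock, survives these two relaxations.
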